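# Classifiers Are Complete for Conditional Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mutual information (CMI) is a single number, so one might hope to estimate $I(X;Y|Z)$ for high-dimensional $Z$ without solving a prediction problem. We show that this is impossible, up to polynomial factors in time and samples. Take any model for scalar $X,Y$ given $Z$ that leaves the law of $Z$ free, allows $Z$ to be irrelevant, and is closed under separate noise on $X$ and on $Y$. Then CMI can be estimated in polynomial time if and only if the optimal classifier between $p(x,y,z)$ and $p(x,z)p(y|z)$ can be learned in polynomial time. Both tasks are equivalent to learning $p(x,y|z)$ at those $z$ where $X$ and $Y$ are dependent. The model need not be convex, smooth in $z$, or of bounded complexity. The key step is a rigidity property of mutual information under local noise. As consequences, a single classifier-based algorithm is efficient on every such model on which any estimator is, and estimation can be hard even when conditional independence testing is trivial.

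## 1 Introduction

The conditional mutual information
$$I(X;Y|Z)=\mathbb E\log\frac{p(X,Y|Z)}{p(X|Z)\,p(Y|Z)}$$
measures the dependence left between $X$ and $Y$ once $Z$ is known. In feature selection and causal discovery, $X$ and $Y$ are usually single measurements and $Z$ is a long vector.

Conditioning on a common cause can remove dependence, and conditioning on a common effect can create it. The two effects may cancel. A correct value of CMI therefore need not say anything about how $Z$ acts on $X$ and $Y$, and it is unclear how much an estimator has to find out.

### 1.1 Prior Art

Mukherjee, Asnani and Kannan (2019) reduced CMI estimation to classification. Their divergence-based estimator separates $p(x,y,z)$ from $p(x,z)p(y|z)$. Their difference-based estimator, CCMI, subtracts two classifier estimates of mutual information. They prove consistency when the classifiers approach the Bayes rule. Later guarantees for information estimates likewise start from an accurate density ratio or density (Molavipour et al. 2021; Ryu et al. 2025; Li 2026). These results show that learning is sufficient.

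There is reason to doubt that it is necessary. Explained variance and related functionals can be estimated from too few samples to fit a predictor (Kong and Valiant 2018; Chen et al. 2024). Lower bounds for information estimation and conditional independence testing have mostly concerned sample size in particular models (McAllester and Stratos 2020; Shah and Peters 2020; Canonne et al. 2018; Neykov et al. 2021; Seyfried et al. 2025).

The closest results come from computational learning theory. Vadhan (2017) and Kothari and Livni (2018) turn refutation algorithms into learners, using the hybrid argument of Yao (1982) and boosting. Vadhan and Zheng (2012) relate conditional pseudoentropy to the hardness of prediction. Split-and-merge boosting (Mansour and McAllester 2002; Kalai 2004) and multicalibration (Hébert-Johnson et al. 2018; Casacuberta et al. 2024) give partitions within which labels look independent of inputs. Dwork and Tankala (2025) use such partitions to characterize efficiently testable properties of Boolean functions.

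For a strictly concave functional such as entropy, a small Jensen gap on each cell of a partition means that the conditional law has been learned. Mutual information is neither convex nor concave in the joint law, and for it this inference is false (Lemma 1). This leaves the following question: ***Can CMI be estimated efficiently in a model where the classifier cannot be learned efficiently?***

### 1.2 Our Contribution

**Estimation Is Equivalent to Classification:** Under three closure assumptions on the model, the answer is no (Theorem 1). We also identify what must be learned: the full conditional law, wherever there is dependence.

**Rigidity of Mutual Information:** Let $X,Y$ be binary, and suppose that conditioning on $Z$ leaves their mutual information unchanged under all local noise. Then either $Z$ is irrelevant, or $X$ and $Y$ are independent both with and without conditioning. Lemma 4 proves this with polynomial stability. It is the main new ingredient; the boosting step adapts the work cited above.

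**A Universal Estimator:** Given a list of estimators of which an unknown one is valid, we compute a correct estimate without ground truth (Theorem 2). One fixed algorithm is therefore efficient whenever any algorithm is.

**A Guarantee for Trained Classifiers:** For fixed alphabets, if an efficient estimator exists, the error of CCMI is bounded by the cross-entropy that can be *efficiently* removed from its classifiers (Theorem 3).

**Testing Is Easier than Estimation:** We characterize efficient conditional independence testing (Theorem 4). We then give models where testing is trivial while estimation is equivalent to learning an arbitrary concept class with noise.

## 2 Estimation of Conditional Mutual Information

Let $Z\in\{0,1\}^d$, which covers real vectors stored to finite precision. Let $X,Y\in[k]$ with $k\ge2$. Corollary 1 treats real-valued $X,Y$. Logarithms are natural.

A *table* is a probability matrix $P$ on $[k]^2$. Write $P^\otimes$ for the product of its marginals, and set
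$$I(P)=D_{KL}(P\|P^\otimes),\qquad \operatorname{dep}(P)=\|P-P^\otimes\|_1 .$$
A *kernel* $\kappa$ assigns the table $\kappa(z)=p(\cdot,\cdot|z)$ to each $z$. If $Z\sim\mu$, then $I(X;Y|Z)=\mathbb E\,I(\kappa(Z))$. A *model* $\mathcal K$ is a set of kernels for each pair $(d,k)$ under consideration. We use the following assumptions.

- **Assumption (A1):** The law $\mu$ is unrestricted. Guarantees must hold for every $\mu$ and every $\kappa\in\mathcal K$.
- **Assumption (A2):** $\mathcal K$ contains the constant kernels, for which $Z$ is independent of $(X,Y)$.
- **Assumption (A3):** $\mathcal K$ is closed under local noise. If $\kappa\in\mathcal K$ and $\Gamma,\Gamma'$ are $k\times k$ stochastic matrices, then $z\mapsto\Gamma^{\top}\kappa(z)\Gamma'$ is in $\mathcal K$.

Thus an estimator should still work on a sub-population, after the $Z$ column is shuffled, and after $X$ and $Y$ are quantized or measured with error.

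Algorithms receive i.i.d. samples from $p$ and may toss coins of rational bias. *Efficient* means that one algorithm, given $d,k$ and the accuracy $\varepsilon\in(0,1)$, runs in time $\operatorname{poly}(d,k,1/\varepsilon)$. Learned functions are returned as deterministic polynomial-time programs and need not belong to the model.

**Definition 1.** An *$(n,\eta)$-estimator* for $\mathcal K$ reads $n$ samples and is within $\eta$ of $I(X;Y|Z)$ with probability at least $2/3$. CMI is *efficiently estimable* if an efficient algorithm achieves this at every accuracy.

### 2.1 Divergence Based Estimation

Let $q(x,y,z)=p(x,z)p(y|z)$. The optimal classifier between $p$ and $q$ is $\gamma^*=p/(p+q)$, and
$$I(X;Y|Z)=\mathbb E_p\log\frac{\gamma^*}{1-\gamma^*}.$$

**Definition 2.** The classifier is *efficiently learnable* if an efficient algorithm, using samples from $p$ alone, outputs $\hat\gamma$ with values in $[0,1]$ and
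$$\mathbb E\int|\hat\gamma-\gamma^*|\,d\tfrac{p+q}{2}\le\varepsilon.$$

**Definition 3.** A *selective predictor* $\psi$ maps each $z$ either to a table or to the symbol $\perp$, read as "independent here". Its loss at $z$ is $\|\kappa(z)-\psi(z)\|_1$ in the first case and $\operatorname{dep}(\kappa(z))$ in the second. The model is *selectively learnable* if an efficient algorithm achieves expected loss at most $\varepsilon$.

### 2.2 Difference Based Estimation

Let $g_1(x|y,z)$ and $g_2(x|z)$ be probabilistic classifiers for $X$, with cross-entropies $\mathrm{CE}(g_i)=-\mathbb E\log g_i$. Substituting the ratio $g_i/p(x)$ into the Donsker–Varadhan bound gives $H(X)-\mathrm{CE}(g_i)$. The population value of CCMI with these classifiers is therefore
$$V(g_1,g_2)=\mathrm{CE}(g_2)-\mathrm{CE}(g_1).$$

## 3 Completeness of Classifier Based Estimation

### 3.1 The Equivalence

**Theorem 1.** *Under (A1)–(A3), the following are equivalent.*

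- *(a) CMI is efficiently estimable.*
- *(b) The classifier $\gamma^*$ is efficiently learnable.*
- *(c) The model is selectively learnable.*

*Proof sketch.* The substance is (a)$\Rightarrow$(c). On a sub-population, run the estimator on real data and on data with $Z$ shuffled. If the answers differ, the estimator can be turned into a weak predictor of $(X,Y)$ from $Z$. Boosting gives a partition on most of whose cells the answers agree, and we arrange this for nine pairs of noise channels at once. Rigidity then shows that, on each such cell, the kernel is nearly constant or nearly a product. Full proofs are in Section 6. ∎

**Corollary 1.** *Let $X,Y\in[0,1]$, and let the model satisfy (A1)–(A3) with arbitrary local channels. Require guarantees only for kernels whose densities are $\Lambda$-Lipschitz in $(x,y)$, and allow time $\operatorname{poly}(d,\Lambda,1/\varepsilon)$ for every $\Lambda\ge1$. Then (a), (b) and (c) remain equivalent.*

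The following counter-examples show why closure assumptions are needed.

**Lemma 1.** *The implication (a)$\Rightarrow$(b) fails if either (A3) or (A1) is dropped.*

*Proof.* For (A3), let $\sigma:\{0,1\}^d\to\{0,1\}$ be arbitrary. Let $B$ equal $\sigma(Z)$ flipped with probability $1/4$, and let $W$ be an independent fair bit. If $W=0$, put $X'=Y'=B$. If $W=1$, let $X'$ be a fair bit and put $Y'=X'\oplus B$. With $X=(W,X')$ and $Y=(W,Y')$,
$$I(X;Y|Z)=\log2+\tfrac12H(B|Z)+\tfrac12\big(\log2-H(B|Z)\big)=\tfrac32\log2 .$$
The same calculation gives $I(X;Y)=\frac32\log2$ for every $\mu$. So on these kernels together with the constants, CMI can be estimated by ignoring $Z$. But when $W=1$, $\gamma^*$ equals $3/4$ or $1/2$ according to whether $x'\oplus y'=\sigma(z)$. Under uniform $\mu$, a random $\sigma$ cannot be predicted from polynomially many samples.

For (A1), let $\mu$ be uniform and $k=2$. Split the cube into three strata of masses $\frac14,\frac14,\frac12$. Put $X=Y=1$ on the first and $X=Y=2$ on the second. On the third use $P_{\sigma(z)}$, where $\sigma$ is any balanced function and $P_0,P_1$ have uniform marginals and correlations $\pm\frac12$. Close this family under local noise and add the constants.

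The marginals on the first two strata reveal $\Gamma$ and $\Gamma'$, and
$$I(X;Y|Z)=I(X;Y|\text{stratum})+\tfrac14I(\Gamma^\top P_0\Gamma')+\tfrac14I(\Gamma^\top P_1\Gamma').$$
This also holds for a constant kernel, since the matrices read off then have equal rows. Hence CMI is efficiently estimable, while $\gamma^*$ again encodes $\sigma$. ∎

### 3.2 Choosing Among Estimators

Cross-validation does not apply directly to CMI estimators, because the true value is never observed. Our reduction avoids this difficulty. Estimators only propose features, and the features are judged on held-out labels.

**Theorem 2.** *There is an absolute constant $c_1$ such that the following holds with $\eta=(\varepsilon/k)^{c_1}$. Let $N$ programs be given, each reading $n$ samples and halting within $t_{\max}$ steps. Suppose that one of them is an $(n,\eta)$-estimator for a model that satisfies (A1)–(A3) and contains the true kernel.*

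*A procedure that knows neither the model nor which program is valid outputs a selective predictor, a classifier and a CMI estimate, each with expected error at most $\varepsilon$. It uses $\operatorname{poly}(n,k,1/\varepsilon,\log N)$ samples and $\operatorname{poly}(n,t_{\max},N,d,k,1/\varepsilon)$ time.*

**Corollary 2.** *There is one algorithm, taking a budget $t_{\max}$ and running in time $\operatorname{poly}(t_{\max},d,k,1/\varepsilon)$, with the following property. On every model satisfying (A1)–(A3) on which CMI is efficiently estimable, its expected error is at most $\varepsilon$ once $t_{\max}$ exceeds a model-dependent polynomial in $d,k,1/\varepsilon$.*

*Proof.* As in the universal search of Levin (1973), list the first $t_{\max}$ programs. Give each the input $(d,k,\eta)$ and stop it after $t_{\max}$ steps. Apply Theorem 2 with $n=N=t_{\max}$. ∎

### 3.3 The Error of a Trained CCMI

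The usual bound on the error of $V(g_1,g_2)$ compares each classifier with the Bayes rule, which may be out of reach. The next theorem replaces the Bayes rule with an efficiently computed classifier. It does not need (A3).

**Theorem 3.** *Fix $k$. Assume (A1) and (A2), and let an $(n,\eta)$-estimator be given. Let $g_1,g_2$ be any classifiers whose predicted probabilities are at least $\tau$, and let $\beta\in(0,1)$. From samples of $(X,Y,Z)$ one can compute classifiers $g_1^*,g_2^*$ such that, with $G_i=\mathrm{CE}(g_i)-\mathrm{CE}(g_i^*)$,*
$$\mathbb E\,|V(g_1^*,g_2^*)-I(X;Y|Z)|\le4\eta+\beta,$$
$$|V(g_1,g_2)-I(X;Y|Z)|\le\mathbb E\max(G_1,G_2)+4\eta+\beta .$$
*The time is polynomial in $d,n,1/\eta,1/\beta,\log(1/\tau)$ and the running times of the estimator and of $g_1,g_2$.*

So whenever CCMI is substantially wrong, a valid competing estimator can be used to lower the loss of one of its classifiers. This supports the rule of Mukherjee et al. (2019) of tuning each classifier separately on held-out data.

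## 4 Application to Conditional Independence Testing

An *efficient test* rejects with probability at most $1/6$ when $I(X;Y|Z)=0$, and with probability at least $5/6$ when $I(X;Y|Z)\ge\varepsilon$.

A *summary* is a finite-valued function $U$ of $z$, and its level sets are its *cells*. Let $\kappa_S=\mathbb E[\kappa(Z)\mid Z\in S]$. Define $\operatorname{dep}(U)=\sum_S\mu(S)\operatorname{dep}(\kappa_S)$, where the sum is over cells.

**Theorem 4.** *Fix $k$ and assume (A1) and (A2). An efficient test exists if and only if there are a margin $\Delta=1/\operatorname{poly}(d,1/\varepsilon)$ and an algorithm with the following property. For every $\beta\in(0,1)$, it outputs in time $\operatorname{poly}(d,1/\varepsilon,1/\beta)$ a summary $U$ with polynomially many cells such that, with probability at least $1-\beta$,*
$$I(X;Y|Z)=0\ \Rightarrow\ \operatorname{dep}(U)\le\beta,\qquad I(X;Y|Z)\ge\varepsilon\ \Rightarrow\ \operatorname{dep}(U)\ge\Delta .$$

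Testing thus amounts to learning a summary that preserves the presence or absence of dependence. Estimation can require much more.

Let $\mathcal C$ be any nonempty class of functions $f:\{0,1\}^d\to\{\pm1\}$. Let $\mathcal K(\mathcal C)$ consist of the binary kernels $z\mapsto P_{f(z)}$, where $f\in\mathcal C$ and the tables $P_+,P_-$ have the same $Y$-marginal and the same covariance. Here $p(y|z)$ does not depend on $z$, so an exact conditional generator is available for free.

**Corollary 3.** *In $\mathcal K(\mathcal C)$, conditional independence can be tested from $O(\varepsilon^{-4})$ samples without looking at $Z$. CMI is efficiently estimable if and only if $\mathcal C$ is efficiently PAC learnable with random classification noise.*

In this noise model (Angluin and Laird 1988), each label is flipped independently with probability $(1-\nu)/2$. The learner is given a lower bound on $\nu$ and may use time polynomial in its inverse. For example, when $\mathcal C$ is the class of parities, an efficient CMI estimator would solve learning parity with noise.

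## 5 Conclusion and Future Directions

For scalar $X,Y$ and any model satisfying (A1)–(A3), CMI can be estimated efficiently exactly when the classifier of Mukherjee et al. can be learned efficiently. The polynomials in our reduction have large degree, so the result concerns feasibility and does not yet give a practical training method. We leave open the smallest possible degree, and the case in which $X$ and $Y$ are also high-dimensional.

## References

- D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 1988.
- C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.
- S. Casacuberta, C. Dwork and S. Vadhan. Complexity-theoretic implications of multicalibration. *STOC*, 2024.
- X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.
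- C. Dwork and P. Tankala. Efficient and private property testing via indistinguishability. Preprint, 2025.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- A. Kalai. Learning monotonic linear functions. *COLT*, 2004.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- P. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.
- L. Levin. Universal sequential search problems. *Problems of Information Transmission*, 1973.
- F. Li. Mutual information estimation via triangular transport maps: Finite sample guarantees and sample allocation. arXiv:2611.00471, 2026.
- Y. Mansour and D. McAllester. Boosting using branching programs. *Journal of Computer and System Sciences*, 2002.
- D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.
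- S. Molavipour, G. Bassi and M. Skoglund. Neural estimators for conditional mutual information using nearest neighbors sampling. *IEEE Transactions on Signal Processing*, 2021.
- S. Mukherjee, H. Asnani and S. Kannan. CCMI: Classifier based conditional mutual information estimation. *UAI*, 2019. arXiv:1906.01824.
- M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. *Annals of Statistics*, 2021.
- J. Ryu, P. Yeddanapudi, X. Xu and G. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.
- J. Seyfried, S. Sen and M. Tomamichel. Testing (conditional) mutual information. arXiv:2506.03894, 2025.
- R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.
- S. Vadhan. On learning vs. refutation. *COLT*, 2017.
- S. Vadhan and C. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.
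- A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

## 6 Theoretical Properties of the Reduction

### Notation and Computation Procedure

Let $L$ be a label with $K\ge2$ values, drawn jointly with $Z$.

- For a cell $S$ of positive mass, the *real* law is that of $(Z,L)$ given $Z\in S$. The *shuffled* law is the product of its two marginals. Two real samples yield one shuffled sample. We write $\kappa_S\in\mathbb R^K$ for the law of $L$ given $Z\in S$.
- A *distinguisher* is a randomized program that maps $n$ pairs $(z,l)$ to $\{0,1\}$. A list of distinguishers *exposes* $S$ if one of them outputs $1$ with probability at least $2/3$ on real samples and at most $1/3$ on shuffled samples.
- If $J\sim\mathrm{Bin}(m,\pi)$, then $\mathbb E\frac1{J+1}\le\frac1{(m+1)\pi}$. An empirical law based on $J$ labels has mean squared error at most $2/(J+1)$, with any default law when $J=0$. So for $M$ cells and $m$ fresh samples,
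$$\mathbb E\sum_S\mu(S)\|\hat\kappa_S-\kappa_S\|_2^2\le 2M/m. \tag{1}$$

**Algorithm 1: Split and Merge.** The inputs are $N$ distinguishers, a summary $U_0$ with $M_0$ cells, and $\rho\in(0,1)$. Put
$$\alpha=\frac1{6nK},\qquad \xi=\frac{\rho\alpha^2}4,\qquad R=\lceil1/\xi\rceil,\qquad G=\lceil\sqrt{K/\xi}\,\rceil,\qquad M=M_0(G+1)^K .$$
For $j=0,\dots,R-1$, perform the following steps, each with fresh data.

1. **Propose.** In each cell $S$ of $U_j$, choose a position $i\in[n]$ and a label $l$ uniformly. Fill the earlier positions with real samples and the later ones with shuffled samples. For each distinguisher $T$, draw and fix its coins, and let $\chi(z)$ be its output with $(z,l)$ in position $i$. Repeat $\lceil\alpha^{-1}\log(3/\xi)\rceil$ times.
2. **Split.** Choose the candidate $(\chi,l)$ with the largest held-out covariance between $\chi(Z)$ and $\mathbf 1\{L=l\}$ in $S$. Cut $S$ according to $\chi$. Leave cells with too few samples uncut.
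3. **Merge.** Estimate the law of $L$ in each piece and round it to the grid $\{0,1/G,\dots,1\}^K$. Let $U_{j+1}(z)$ consist of $U_0(z)$ and this grid point.

Return $U_j$ for a uniformly random $j\in\{0,\dots,R-1\}$.

**Lemma 2 (Boosting).** *Algorithm 1 returns a summary that refines $U_0$ and has at most $M$ cells. The expected total mass of its exposed cells is at most $\rho$. It needs $\operatorname{poly}(M,\log N)$ samples. Its time is polynomial in $M,N,d$ and the running times of the distinguishers and of $U_0$.*

*Proof.* We track the potential $\Phi(U)=\sum_S\mu(S)\|\kappa_S\|_2^2\in[0,1]$. Refining a partition never decreases it.

Suppose $T$ exposes $S$. Replacing shuffled samples with real ones, one position at a time, raises the mean of $T$ by at least $1/3$ in total. Let $T'(z,l)$ be the function obtained by fixing the coins and all positions other than $i$. Then
$$\mathbb E_{\rm real}T'-\mathbb E_{\rm shuffled}T'=\sum_l\operatorname{Cov}_S\big(T'(Z,l),\mathbf 1\{L=l\}\big).$$
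A random candidate from $T$ therefore has mean covariance at least $1/(3nK)=2\alpha$. Covariances are at most $1$, so its covariance is at least $\alpha$ with probability at least $\alpha$.

Suppose also that $\mu(S)\ge\xi/M$. With $\operatorname{poly}(M,\log N)$ samples, each of the following fails with probability at most $\xi/3$:

- the cell receives enough data;
- some candidate has covariance at least $\alpha$;
- all candidate covariances are estimated within $\alpha/4$.

The last statement follows from Hoeffding's inequality and a union bound. When all three hold, the chosen candidate has covariance at least $\alpha/2$. Looking at coordinate $l$ alone, the cut raises $\Phi$ by at least
$$\mu(S)\frac{\operatorname{Cov}_S(\chi,\mathbf 1\{L=l\})^2}{\operatorname{Var}_S\chi}\ge\mu(S)\alpha^2.$$
Let $\omega_j$ be the exposed mass of $U_j$. The lighter cells have total mass at most $\xi$, so the expected gain from splitting is at least $\alpha^2(\mathbb E\omega_j-2\xi)$.

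The loss from merging is the mean squared distance between the label law of a piece and that of its new cell. A mean is the best constant approximation, so this is at most the mean squared distance to the grid point. There are at most $2M$ pieces. By (1), the expected loss is at most
$$2\cdot\frac{4M}m+2\cdot\frac K{4G^2}\le\xi\qquad\text{for }m\ge16M/\xi .$$
Summing over rounds and using $\Phi\le1$,
$$\frac1R\sum_j\mathbb E\omega_j\le\frac1{R\alpha^2}+2\xi+\frac\xi{\alpha^2}\le\rho .$$
Finally, evaluating the output at a point takes one call to $U_0$ and at most $R$ calls to distinguishers with stored samples and coins. ∎

**Lemma 3 (Estimators Expose Cells).** *Assume (A1) and (A2), and let $L=(X,Y)$. Let $\hat I$ be an $(n,\eta)$-estimator. Suppose the list contains $\mathbf 1\{\hat I>\theta\}$ and $\mathbf 1\{\hat I<\theta\}$ for all $\theta\in\eta\mathbb Z\cap[0,\log k]$. Then every unexposed cell satisfies*
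$$\big|\,\mathbb E[I(\kappa(Z))\mid Z\in S]-I(\kappa_S)\,\big|\le4\eta .$$
*Under (A3), the same holds when $L$ consists of a function of $X$ and a function of $Y$, and the distinguishers first pass these through given channels. The information is then measured at the channel outputs.*

*Proof.* The two quantities are the CMI of the real law and the CMI of the shuffled law. The estimator is valid on both laws by the assumptions. If the quantities differ by more than $4\eta$, some threshold lies between them at distance more than $\eta$ from each. One of the two distinguishers at that threshold exposes $S$. ∎

### Rigidity

For a table $P$ on $\{\pm1\}^2$, put
$$a=\mathbb E_PX,\qquad b=\mathbb E_PY,\qquad c=\mathbb E_PXY,\qquad C(P)=c-ab .$$
Then $|C(P)|\le1$ and $|C(P)-C(P')|\le3\|P-P'\|_1$.

Fix $0<h\le1/24$. For $i\in\{1,2,3\}$, let $\pi_i$ be the mean-zero law on $\{-h,ih\}$. Let $\Gamma_i$ be the channel that sends $x$ to $s\in\{-h,ih\}$ with probability $\pi_i(s)(1+sx)$. Write $I_{ij}(P)$ for the mutual information after $X$ passes through $\Gamma_i$ and $Y$ passes through $\Gamma_j$.

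**Lemma 4 (Rigidity).** *Let $P$ be a random table on $\{\pm1\}^2$ with mean $\bar P$. Suppose that*
$$|\mathbb E\,I_{ij}(P)-I_{ij}(\bar P)|\le4h^9\qquad\text{for all }i,j\in\{1,2,3\}.$$
*Then, for an absolute constant $c_0$,*
$$\mathbb E\Big[\big(C(P)^2+C(\bar P)^2\big)\,\|P-\bar P\|_1\Big]\le c_0h^{1/8}.$$

*Proof.* All implied constants are absolute. Bars denote quantities computed from $\bar P$.

*Step 1: from channels to Taylor coefficients.* Define
$$F(s,t)=\mathbb E_P(1+sX)(1+tY)=1+as+bt+cst,\qquad \varphi=F\log F=\sum_{u,v\ge0}\lambda_{uv}s^ut^v .$$
For complex $|s|,|t|\le1/4$ we have $|F-1|\le9/16$. Cauchy's estimate gives $|\lambda_{uv}|=O(4^{u+v})$.

The channel outputs have joint law $\pi_i(s)\pi_j(t)F(s,t)$, with marginals $\pi_i(s)F(s,0)$ and $\pi_j(t)F(0,t)$. Hence
$$I_{ij}(P)=\mathbb E_{\pi_i\otimes\pi_j}\big[\varphi(s,t)-\varphi(s,0)-\varphi(0,t)\big]=\sum_{u,v\ge2}\lambda_{uv}\,m_u(i)\,m_v(j)\,h^{u+v}.$$
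Here $m_u(i)=(i^u+(-1)^ui)/(i+1)$, so $|m_u(i)|\le3^u$. Terms with $u=0$ or $v=0$ cancel. Terms with $u=1$ or $v=1$ vanish because the $\pi_i$ have mean zero.

We have
$$m_2(i)=i,\qquad m_3(i)=i(i-1),\qquad m_4(i)=i(i^2-i+1).$$
After division by $i$, these are polynomials of degrees $0,1,2$. So the matrix $(m_u(i))$, with $2\le u\le4$ and $1\le i\le3$, is invertible. Apply its inverse in both indices. For each $u,v\in\{2,3,4\}$, this gives a fixed linear combination of the nine values $I_{ij}(P)$ that equals
$$\lambda_{uv}h^{u+v}+O(h^{u+v+1}).$$
Indeed, any surviving index $(u',v')$ has $u'=u$ or $u'\ge5$, and $v'=v$ or $v'\ge5$. The tail is summable because $12h\le1/2$. Since $u+v\le8$, the hypothesis yields
$$\mathbb E\lambda_{uv}-\bar\lambda_{uv}=O(h),\qquad 2\le u,v\le4. \tag{2}$$

*Step 2: a positive fourth derivative.* Since $F$ is affine in each variable, $\partial_s^2\varphi=F_s^2/F$. Differentiating twice in $t$ gives
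$$\partial_s^2\partial_t^2\varphi=\frac{2(cF-F_sF_t)^2}{F^3}=\frac{2C^2}{F^3},$$
because $cF-(a+ct)(b+cs)=c-ab$. So by (2), the coefficients of $s^ut^v$ with $u,v\le2$ in $\mathbb E[C^2F^{-3}]-\bar C^2\bar F^{-3}$ are $O(h)$. Multiplying by $\bar F^3$ preserves this property. The same coefficients are therefore $O(h)$ in
$$\mathbb E\big[C^2(1+D)^{-3}\big]-\bar C^2,\qquad D=\frac{\delta_as+\delta_bt+\delta_cst}{\bar F}, \tag{3}$$
where $\delta_a=a-\bar a$, $\delta_b=b-\bar b$ and $\delta_c=c-\bar c$.

The constant coefficient gives
$$\mathbb EC^2=\bar C^2+O(h). \tag{4}$$
At $t=0$,
$$(1+D)^{-3}=1-3\delta_as+(3\bar a\delta_a+6\delta_a^2)s^2+\cdots .$$
The coefficients of $s$ and $s^2$ give $\mathbb E[C^2\delta_a]=O(h)$, and then $\mathbb E[C^2\delta_a^2]=O(h)$. The same holds for $\delta_b$. By Cauchy–Schwarz,
$$\mathbb E[C^2(|\delta_a|+|\delta_b|)]=O(h^{1/2}).$$

Each relevant coefficient of $(1+D)^{-3}$ is a polynomial, with bounded coefficients, in the bounded variables $\delta_a,\delta_b,\delta_c$. Setting $\delta_a=\delta_b=0$ in $D$ therefore changes the coefficients of (3) by $O(h^{1/2})$. After this change,
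$$(1+D)^{-3}=1-\frac{3\delta_cst}{\bar F}+\frac{6\delta_c^2s^2t^2}{\bar F^2}+(\text{multiples of }s^3).$$
The coefficient of $st$ gives $\mathbb E[C^2\delta_c]=O(h^{1/2})$. Since $\bar F$ is deterministic, the coefficient of $s^2t^2$ then gives $\mathbb E[C^2\delta_c^2]=O(h^{1/2})$.

Put $e=\|P-\bar P\|_1$. As $P(x,y)=(1+ax+by+cxy)/4$, we have $e\le|\delta_a|+|\delta_b|+|\delta_c|$. Thus
$$\mathbb E[C^2e]=O(h^{1/4}). \tag{5}$$

*Step 3: replacing $C$ by $\bar C$.* Let $w=\min(1,e/h^{1/8})$. Then
$$\bar C^2\,\mathbb Ew=\mathbb E[C^2w]+\mathbb E[(C^2-\bar C^2)(1-w)]+(\bar C^2-\mathbb EC^2).$$
The first term is $O(h^{1/8})$ by (5). The second is $O(h^{1/8})$, since $|C^2-\bar C^2|\le6e$ and $w<1$ only when $e<h^{1/8}$. The third is $O(h)$ by (4). Finally $e\le2w$, so $\bar C^2\,\mathbb Ee=O(h^{1/8})$. Adding (5) finishes the proof. ∎

### Proof of Theorems 1 and 2

We first construct a selective predictor from the list of programs in Theorem 2. With $N=1$ this proves (a)$\Rightarrow$(c). Set
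$$\theta=\frac{\varepsilon}{12k^2},\qquad\zeta=\frac{\varepsilon\theta^3}{4k^4}.$$
Take $h$ to be a large enough fixed integer power of $\varepsilon/k$ that $h\le1/24$ and $c_0h^{1/8}\le\zeta/2$. Put $\eta=h^9$.

*Learning binary projections.* Consider sets $A,B\subseteq[k]$ of size one or two. There are at most $k^4$ such pairs. Let $L$ consist of the $\pm1$ indicators of $X\in A$ and $Y\in B$, and let $\kappa^{AB}$ be its kernel.

Run Algorithm 1 with $K=4$, a constant $U_0$ and $\rho=\zeta/16$. Use the distinguishers of Lemma 3 for every listed program and all nine channel pairs $(\Gamma_i,\Gamma_j)$. The two outputs of each channel are encoded as two symbols of $[k]$. Invalid programs only add distinguishers, which does not affect Lemma 2 or Lemma 3.

On an unexposed cell $S$, Lemma 3 supplies the hypothesis of Lemma 4 for $P=\kappa^{AB}(Z)$, with $Z$ drawn from $\mu$ conditioned on $S$. On exposed cells, the integrand in Lemma 4 is at most $4$.

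Let $Q^{AB}(z)$ be the empirical table, from fresh samples, of the cell containing $z$. The integrand is Lipschitz in $\bar P$. By (1), polynomially many samples make the cost of replacing $\bar P$ with $Q^{AB}$ at most $\zeta/4$. Writing $C^{AB}=C(\kappa^{AB}(z))$ and $\hat C^{AB}=C(Q^{AB}(z))$, we obtain
$$\mathbb E\Big[\big((C^{AB})^2+(\hat C^{AB})^2\big)\|\kappa^{AB}-Q^{AB}\|_1\Big]\le\zeta . \tag{6}$$
Because $K=4$, the cost is polynomial in all parameters, including $k$.

*Assembling the table.* Call $z$ *good* if the integrand of (6) is at most $\theta^3$ for every pair $(A,B)$. By Markov's inequality, the expected mass of the other points is at most $k^4\zeta/\theta^3=\varepsilon/4$.

At a good point, each pair has either table error at most $\theta$, or both covariances smaller than $\theta$ in absolute value. Consequently,
$$|C^{AB}-\hat C^{AB}|\le3\theta,\qquad\text{and}\qquad|\hat C^{AB}|>\theta\ \Rightarrow\ \|\kappa^{AB}-Q^{AB}\|_1\le\theta . \tag{7}$$
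Also $C^{AB}=4\operatorname{Cov}(\mathbf 1_A(X),\mathbf 1_B(Y)\mid z)$, which is additive over disjoint unions in $A$ and in $B$.

Choose singletons $x_0,y_0$ that maximize $|\hat C^{x_0y_0}|$. If the maximum is at most $12\theta$, output $\perp$. At a good point the loss is then $\frac14\sum_{x,y}|C^{xy}|\le4k^2\theta$.

Otherwise, at a good point $|C^{x_0y_0}|>9\theta$, and (7) gives $p(x_0|z)$ and $p(y_0|z)$ within $\theta/2$. For $x\ne x_0$,
$$C^{\{x,x_0\},y_0}-C^{x,y_0}=C^{x_0y_0}.$$
One of the two terms on the left exceeds $4.5\theta$ in absolute value, so its estimate exceeds $\theta$ in absolute value. Use whichever of the two pairs has $|\hat C|>\theta$. By (7), its table gives $p(x|z)$ or $p(x|z)+p(x_0|z)$ within $\theta/2$. We thus obtain every $p(x|z)$, and by symmetry every $p(y|z)$, within $\theta$.

Clip these estimates to $[0,1]$ and form the matrix
$$\hat p(x|z)\,\hat p(y|z)+\hat C^{xy}/4 .$$
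Each entry is within $3\theta$ of the corresponding entry of $\kappa(z)$. Output a nearest table in $\ell_1$, which has loss at most $6k^2\theta$. If the rule cannot be carried out, output $\perp$.

The loss never exceeds $2$. So the expected loss is at most $6k^2\theta+2\cdot\varepsilon/4=\varepsilon$.

*(c)$\Rightarrow$(b).* If $\psi(z)=\perp$, put $\hat\gamma=1/2$. Otherwise put $\hat\gamma=\psi/(\psi+\psi^\otimes)$, with $0/0=1/2$. For $P=\kappa(z)$, the error at $z$ is
$$\tfrac12\sum_{x,y}\big|P^\otimes\hat\gamma-P(1-\hat\gamma)\big|.$$
In the first case this equals $\operatorname{dep}(P)/4$. In the second case, subtract $\psi^\otimes\hat\gamma-\psi(1-\hat\gamma)=0$ inside the absolute value. The error is then at most
$$\tfrac12\big(\|P^\otimes-\psi^\otimes\|_1+\|P-\psi\|_1\big)\le\tfrac32\|P-\psi\|_1.$$

*(b)$\Rightarrow$(a).* Let $r=p/q$. Let $\ell_\tau(\gamma)$ be $\log\frac\gamma{1-\gamma}$ clipped to $[\log\tau,-\log\tau]$. This function is $4/\tau$-Lipschitz. We have $\mathbb E_p[1/r]\le1$ and
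$$\mathbb E_pr=\mathbb E\sum_{x,y}p(x|y,Z)\,p(y|x,Z)\le k.$$
Since $\log_+u\le u$,
$$\mathbb E_p|\ell_\tau(\gamma^*)-\log r|\le\mathbb E_p\log_+(\tau r)+\mathbb E_p\log_+(\tau/r)\le(k+1)\tau .$$
Learn $\hat\gamma$ to accuracy $\varepsilon'$, and average $\ell_\tau(\hat\gamma)$ over $m$ fresh samples. The expected error is at most
$$(k+1)\tau+\frac{8\varepsilon'}\tau+\frac{\log(1/\tau)}{\sqrt m}.$$
This is at most $\varepsilon$ for $\tau=\varepsilon/(3k+3)$, $\varepsilon'=\varepsilon\tau/24$ and polynomial $m$. Running at one third of the target accuracy and applying Markov's inequality gives Definition 1.

This proves Theorem 1. The last two conversions lose only polynomial factors in $\varepsilon/k$. Applying them to the selective predictor above proves Theorem 2. ∎

### Proof of Corollary 1

Divide $[0,1]$ into $k$ equal bins. The construction above calls the estimator only on two-valued noisy versions of $X$ and $Y$. Encode the two values by independent draws from two fixed Lipschitz densities with disjoint supports. This preserves CMI, stays in the model, and gives an absolute Lipschitz constant. So (a) makes the binned kernel selectively learnable. Spreading each predicted table uniformly over its bins adds $O(\Lambda/k)$ to the loss. Taking $k$ of order $\Lambda/\varepsilon$ proves (c).

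The proof of (c)$\Rightarrow$(b) is unchanged. For (b)$\Rightarrow$(a), only the bound on $\mathbb E_p\log_+(\tau r)$ needs replacing. The conditional density is at most $1+2\Lambda$. Both $1/p(X|Z)$ and $1/p(Y|Z)$ have mean at most $1$. Cauchy–Schwarz gives $\mathbb E_p\sqrt r\le\sqrt{1+2\Lambda}$, and hence $\mathbb E_p\log_+(\tau r)\le2\sqrt{\tau(1+2\Lambda)}$. ∎

### Proof of Theorem 3

Put $w=\beta/10$. Let $U_0(z)$ record all the numbers $\log g_1(x|y,z)$ and $\log g_2(x|z)$, rounded down to multiples of $w$. For fixed $k$ it has polynomially many cells. Run Algorithm 1 with $L=(X,Y)$, the distinguishers of Lemma 3, and $\rho=\beta/(2k)$. By Lemmas 2 and 3, its output $U$ satisfies
$$\mathbb E\,|I(X;Y|U)-I(X;Y|Z)|\le4\eta+\beta/2 .$$

Since $U$ refines $U_0$, replacing $z$ with a representative of its cell changes each $\log g_i$ by at most $w$. Hence
$$\mathrm{CE}(g_1)\ge H(X|Y,U)-w,\qquad\mathrm{CE}(g_2)\ge H(X|U)-w .$$

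Let $g_1^*$ and $g_2^*$ be the add-one frequency estimates of the law of $X$ given $(Y,U)$ and given $U$, from $m$ fresh samples. Write
$$\mathrm{CE}(g_1^*)=H(X|Y,U)+\delta_1,\qquad\mathrm{CE}(g_2^*)=H(X|U)+\delta_2,$$
where $\delta_i\ge0$. By Jensen's inequality and the binomial bound above, the add-one estimate from $J$ observations has expected divergence at most $\log\frac{J+k}{J+1}\le\frac k{J+1}$. Thus $\mathbb E\delta_i\le k^2M/m\le w$ for polynomial $m$.

Now $V(g_1^*,g_2^*)=I(X;Y|U)+\delta_2-\delta_1$, so its expected error is at most $4\eta+\beta/2+2w$. Moreover $G_i\ge-w-\delta_i$, which gives
$$|V(g_1,g_2)-V(g_1^*,g_2^*)|=|G_2-G_1|\le\max(G_1,G_2)+w+\delta_1+\delta_2 .$$
Taking expectations and using $\beta/2+5w=\beta$ proves both claims. ∎

### Proof of Theorem 4

Suppose an efficient test exists. Let $T_1$ be the test at accuracy $\varepsilon/2$, using $n_1$ samples, and let $T_2$ be the test at accuracy $\beta^2/8$. Pad them to a common sample size. Run Algorithm 1 with both tests and their complements, and with $\rho=\frac\beta4\min(\beta,\varepsilon/\log k)$. With probability at least $1-\beta$, the exposed mass is at most $\rho/\beta$.

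Suppose $I(X;Y|Z)=0$. Then $T_2$ accepts the real law of every cell with probability at least $5/6$. On an unexposed cell, it must accept the shuffled law with probability above $1/3$. So $I(\kappa_S)<\beta^2/8$, and Pinsker's inequality gives $\operatorname{dep}(\kappa_S)\le\beta/2$. Exposed cells contribute at most $\beta/2$ more to $\operatorname{dep}(U)$.

Suppose $I(X;Y|Z)\ge\varepsilon$. The cells whose real law has CMI at least $\varepsilon/2$ have total mass at least $\varepsilon/(2\log k)$. The unexposed ones among them have mass at least $\varepsilon/(4\log k)$.

On such a cell, $T_1$ rejects the shuffled law with probability above $1/3$. It rejects the law with constant kernel $\kappa_S^\otimes$ with probability at most $1/6$. The total variation distance between these two $n_1$-sample laws is at most $n_1\operatorname{dep}(\kappa_S)/2$. Hence $\operatorname{dep}(\kappa_S)\ge1/(3n_1)$, and we may take $\Delta=\varepsilon/(12n_1\log k)$.

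Conversely, obtain a summary with $\beta=\min(\Delta/4,1/12)$. By counting, estimate $\operatorname{dep}(U)$ within $\Delta/4$ with probability at least $11/12$. Reject when the estimate exceeds $\Delta/2$. ∎

### Proof of Corollary 3

Use $\pm1$ values. Local binary channels multiply both covariances by the same factor and keep the $Y$-marginals equal. So the model satisfies (A3), and it clearly satisfies (A2).

Because $\mathbb E[Y|Z]$ is constant, the unconditional covariance equals the common conditional covariance $C$. Under the null, $C=0$. In general,
$$I(P)=H(P^\otimes)-H(P)=O\big(\sqrt{\operatorname{dep}(P)}\big),\qquad \operatorname{dep}(P)=|C|.$$
So CMI at least $\varepsilon$ forces $|C|=\Omega(\varepsilon^2)$, and the sample covariance gives the test.

Suppose CMI is efficiently estimable. Given a noisy example of $f$, draw a fair sign $Y$. Let $X$ equal $Y$ or the noisy label, each with probability $1/2$. The resulting kernel is in $\mathcal K(\mathcal C)$, with $C=1/2$ and $\mathbb E[X|z]=\nu f(z)/2$. Theorem 1 gives a selective predictor. Predict $f(z)$ by the sign of the mean of $X$ under $\psi(z)$, and arbitrarily when $\psi(z)=\perp$. Every mistake incurs selective loss at least $\nu/2$. So accuracy $\varepsilon\nu/2$ gives expected classification error at most $\varepsilon$.

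Conversely, suppose $\mathcal C$ is learnable with noise. The constants $\mathbb EY$ and $C$ are estimated by the sample mean and covariance. It remains to learn $\mathbb E[X|z]=a_{f(z)}$.

If $|a_+-a_-|\le\varepsilon$, a constant suffices. Otherwise, replace $X$ with a random sign whose mean given $X$ is
$$\tfrac12\operatorname{sign}(a_+-a_-)\Big(X-\frac{a_++a_-}2\Big).$$
This is a noisy label for $f$ with $\nu=|a_+-a_-|/4\ge\varepsilon/4$. Let $m$ be the learner's sample size for expected error $\varepsilon$ at this noise level. Try all values of $(a_+,a_-)$ on a grid of mesh $\varepsilon/m$, stopping the learner at its time bound. At the nearest grid point, the law of the training sample is within $O(\varepsilon)$ in total variation of the intended law.

Choose among the resulting regression functions and the grid constants by held-out squared error. The chosen function has expected squared distance $O(\varepsilon)$ from $\mathbb E[X|z]$. Together with the estimates of $\mathbb EY$ and $C$, it determines a table with expected $\ell_1$ error $O(\sqrt\varepsilon)$. The model is therefore selectively learnable, and Theorem 1 applies. ∎
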